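# Well-Definedness of a Full-Newton Step Infeasible Interior-Point Method Is Undecidable for Certain Constant Barrier Updates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the one-step full-Newton infeasible interior-point method for linear optimization, with Kheirfam's search direction $e-v^2$ or Darvay's direction $2(e-v)$. We prove that, for certain constant barrier update parameters $\theta$, no algorithm can decide whether the exact iterates stay positive forever. This holds for all rational $\theta$ in a sequence of open intervals that accumulates at $(\sqrt5-1)/2$ for the first direction and at $3/4$ for the second. The problems used have integer data, their dimensions depend only on the interval, and the starting point dominates an optimal solution.

**Key words:** *linear optimization, infeasible interior-point methods, algebraic transformation, full-Newton step, undecidability*

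**Mathematics Subject Classification:** *90C51, 03D35*

---

## 1 Introduction

Full-Newton step infeasible interior-point methods (IIPMs) for linear optimization (LO) go back to Roos [14], who later showed that one Newton step per iteration suffices [15]. Darvay [6] obtained new search directions by applying a function $\psi$ to the centering equation before linearizing it, and Ahmadi et al. [1] used his choice $\psi(t)=\sqrt t$ in an IIPM. Kheirfam [9] asked for a new transformation that makes the one-step method well defined. He showed that $\psi(t)=\sqrt t/(2(1+\sqrt t))$ does so with barrier update $\theta=1/(10\sqrt2\,n)$. A whole class of transformations was recently treated in [16].

These methods have no line search, and they reduce the barrier parameter and the residuals by exactly $1-\theta$ per iteration. Their analysis therefore comes down to showing that the iterates stay positive. A constant $\theta$ would remove the factor $n$ from the iteration bound, so one would like to know exactly on which problems a constant update works.

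We show that, in general, no computable criterion exists. For Kheirfam's direction, and also for Darvay's, there are fixed $\theta$, $m$ and $n$ for which it is undecidable whether the method is well defined on a given $m\times n$ problem with integer data (Theorem 4.6). The statement concerns exact arithmetic and arbitrarily high accuracy. The values of $\theta$ lie in special intervals, and the problems are large and have zero objective.

The closest earlier results that we know are the following. Affine scaling methods can behave chaotically [4, 5]. Predicting the simplex method with Dantzig's rule is PSPACE-complete [7]. Turing machines can be simulated by specially designed analytic maps [10] and by replicator dynamics in games [2]. We are not aware of an earlier proof that an interior-point method can simulate arbitrary computations.

The idea is that a concave $\psi$ turns the iteration for a single variable into a unimodal map, and the standard starting point is its critical point. After rescaling, weakly coupled copies of this map form a quadratic network. Such networks approximate a smooth map which simulates a counter machine, and the simulation survives every small perturbation that respects certain symmetries. Three techniques are borrowed: rescaling of return maps to a quadratic limit [13], clocked amplification as in the parametron [8], and the local and global analysis of heteroclinic networks [3, 11].

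Section 2 fixes notation, and Section 3 describes the algorithm. Subsections 4.1, 4.2 and 4.3 construct the smooth map, the network and the rescaling limit. In Subsection 4.4 we fix the parameters, and in Subsection 4.5 we prove the theorem. Section 5 contains concluding remarks.

## 2 Preliminaries

We work with the pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. Operations on vectors are componentwise, $e$ is the all-one vector, and $e_i$ is a unit vector. Norms are Euclidean, and derivatives are measured in operator norm. The standard starting point is $(x^0,y^0,s^0)=\xi(e,0,e)$, where

$$\|(x^*;s^*)\|_\infty\le\xi\quad\text{for some optimal solution }(x^*,y^*,s^*). \tag{2.1}$$

Put $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. The iterates satisfy the perturbed constraints

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0, \tag{2.2}$$

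and $\mu=\nu\xi^2$.

A *counter machine* is a finite program acting on nonnegative integer counters $1,\dots,J$. An instruction either increases a counter, or branches on whether a counter is zero and decreases it if it is not, or halts.

**Lemma 2.1** (Minsky [12]). *There is a counter machine $\mathcal M$ for which it is undecidable, given $k$, whether $\mathcal M$ halts from the counter values $(k,0,\dots,0)$.*

## 3 The Search Directions and the Algorithm

Let $v=\sqrt{xs/\mu}$. The search direction is the unique solution of

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=\mu vp_v. \tag{3.1}$$

We treat two choices of $p_v$ together. With $t=v^2$, put $N(t)=t+vp_v$.

| Direction | $p_v$ | $N(t)$ | $\theta^*$ |
|---|---|---|---|
| (K), from [9] | $e-v^2$ | $v(1+v-v^2)$ | $(\sqrt5-1)/2$ |
| (D), from [6] | $2(e-v)$ | $v(2-v)$ | $3/4$ |

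> **Input:** accuracy $\epsilon>0$, update $\theta\in(0,1)$, bound $\xi$.
> Set $(x,y,s):=\xi(e,0,e)$, $\mu:=\xi^2$, $\nu:=1$.
> **while** $\max\{n\mu,\nu\|r_b^0\|,\nu\|r_c^0\|\}>\epsilon$ **do**
> add the solution of (3.1) to $(x,y,s)$, then multiply $\mu$ and $\nu$ by $1-\theta$.

Figure 1: The algorithm.

The algorithm is *well defined* on a problem if, for every $\epsilon>0$, all iterates satisfy $x>0$ and $s>0$. Otherwise it *breaks down*.

Put $\beta=1-\theta$, $\beta^*=1-\theta^*$ and $\sigma=s/\mu$. The last equation of (3.1) becomes

$$\sigma x_++\beta x\sigma_+=t+N(t),\qquad t=x\sigma. \tag{3.2}$$

In both cases $N$ attains its maximum $N(1)=1$ at $1$, with $N''(1)<0$. It is positive on $(0,1/\beta^*)$ and has a simple zero at $1/\beta^*$. On the problem $\min\{0:x=1,\ x\ge0\}$ with $\xi=1$, the iteration is $t_+=N(t)/\beta$, started at $t=1$. So the algorithm is well defined on this problem exactly when $\theta<\theta^*$.

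**Lemma 3.1.** *If two consecutive iterates are positive, then $\sigma x_+\le2\sqrt t$ and $t_+\le e/\beta$.*

*Proof.* The two terms on the left of (3.2) are positive, and their sum is at most $2\sqrt t$. Hence their product $\beta tt_+$ is at most $t$. □

**Lemma 3.2.** *Let $I$ and $K$ be finite sets and $B$ a rational $K\times I$ matrix. Let $C=M^{-1}B^T\Omega$, where $M$ and $\Omega$ are positive rational diagonal matrices. Consider the recursion given by (3.2) and*

$$\sigma_K=e+B\sigma_I,\qquad x_I+Cx_K=e+r,\qquad r_+=\beta r. \tag{3.3}$$

*Start it at a rational $\sigma^0>0$ satisfying the first equation, with $x^0=1/\sigma^0$.*

*One can compute an integer problem with $c=0$ on which the algorithm with $\xi=1$ is well defined if and only if this recursion stays positive. Its dimensions depend only on $M$ and $\Omega$. If $x_I^*+Cx_K^*=e$ for some $0\le x^*\le x^0$, then (2.1) holds.*

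*Proof.* Multiply $M$ and $\Omega$ by a common integer, so that their entries $M_i$ and $\omega_k$ are integers. Take $M_i$ copies of variable $i\in I$ and $\omega_k$ copies of variable $k\in K$. For each copy $i'$ of $i$, impose

$$x_{i'}+\sum_{k}\ \sum_{k'\text{ a copy of }k}\frac{B_{ki}}{M_i}\,x_{k'}=1.$$

These rows are independent. Start from $x^0$, $s^0=\sigma^0$ and $\mu=1$. Since the Newton step is unique, copies keep equal values. By (2.2), $\sigma-\sigma^0$ lies in the row space, and (3.3) follows.

Finally, multiply the columns by the entries of $x^0$ and clear denominators in the rows. This replaces the iterates by $(x/x^0,\,sx^0)$ and the starting point by $(e,e)$. Every feasible $x^*$ is optimal, with $s^*=0$. □

## 4 Analysis of the Algorithm

### 4.1 A smooth map that simulates $\mathcal M$

We represent counter $j$ as $n_0-n_j$, with integers $n_0,\dots,n_J$. A *bump* of $j$ reports whether $n_j$ is maximal among these integers, and then increases $n_j$ by one.

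To increase counter $j$, bump all indices except $j$. To test and decrease it, bump $j$, and if the answer is yes, bump all other indices. After either instruction, bump every index once more. With $L=4(J+1)$, any $L$ consecutive bumps include every index and raise the maximum.

This gives a finite program. Each non-halting state $q$ performs one bump and moves to $q^0$ (answer no) or $q^1$ (answer yes). We let the states record the parities of all $n_j$, so that $q^0,q^1\ne q$. They also record the last answer, called their *type*. Thus $q^0$ has type 0 and $q^1$ has type 1. We add the copies of the program obtained by cyclically renumbering $0,\dots,J$. These copies are never executed.

Introduce a real *register* $z_i$ for each of the following labels $i$:

- every state $q$;
- a *call* $\hat q$ for every non-halting state $q$;
- the *cells* $(j,p,\pm)$, for $0\le j\le J$ and $p\in\{0,1\}$.

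Let $\mathcal H$ be the permutation group generated by the cyclic renumbering and, for each $j$, the swap of $(j,p,+)$ with $(j,p,-)$ for both $p$ simultaneously. Let $R_i$ change the sign of $z_i$. Let $\mathcal G$ be generated by $\mathcal H$ and all $R_i$. The words *invariant* and *equivariant* refer to $\mathcal G$.

Put $\alpha=1000^{L+3}$. Define $c(i,i)=0$ and $c(i,i')=3$ for $i\ne i'$, with the following exceptions. If $q$ bumps $j$ and records the parity $p$ for $n_j$, then

$$c(q,\hat q)=-1,\quad c(\hat q,(j,p,\pm))=-\tfrac1{10},\quad c(\hat q,q^0)=1,\quad c(\hat q,q^1)=2.$$

For every cell $i=(j,p,\pm)$,

$$c(i,(j,p,\mp))=-1/\alpha,\quad c(i,(j,1-p,\pm))=2,\quad c(i,q)=2\ \text{ for all }q\text{ of type 1}.$$

Let $\kappa_i=16$ for states of type 0, $\kappa_i=12$ for states of type 1, and $\kappa_i=0$ otherwise. For $\|z\|\ge1/2$ put

$$G_i=-\sum_{i'}c(i',i)z_{i'}^2+\kappa_i\sum_{j,p}z_{j,p,+}^2z_{j,p,-}^2,\qquad f_i=\frac{z_i\exp(G_i/2)}{\big(\sum_{i'}z_{i'}^2\exp G_{i'}\big)^{1/2}}.$$

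Extend this map smoothly and equivariantly to all $z$ by a radial cutoff.

The *nodes* are the fixed points $e_i$, for $i$ not a halting state, and the *mixed* fixed points $(e_{j,p,+}+e_{j,p,-})/\sqrt2$. Call $\ell_i=-\log z_i^2$ the *depth* of register $i$. In the linearization at a node $o$, the depth of $i\notin\operatorname{supp}o$ grows by a constant *speed* $c(o,i)$ per step. At $e_{i'}$ this speed is $c(i',i)$. At a mixed node it is $-1+1/(2\alpha)$ for all states. There it lies in $[3,4]$ for calls and in $[2,4]$ for the other cells.

Let $Y$ be the sum of $z_q^2$ over the halting states. Put $Y_0=\delta^2/10$, with $\delta$ chosen in Lemma 4.1. We add two invariant coordinates $u_1,u_2$. The corresponding components of $f$ are smooth functions of $Y$ with values in $[0,1]$. The first equals $0$ for $Y\le Y_0$ and $1$ for $Y\ge1.5Y_0$. The second equals $0$ for $Y\le1.5Y_0$ and $1$ for $Y\ge2Y_0$. Write

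$$\mathcal D_a=\{(z,u):\|z\|\le2,\ |u_1|,|u_2|\le a\}.$$

An orthogonal representation $V$ of $\mathcal G$ is *admissible* if $V=V_0\oplus\bigoplus_iV_i$, where $R_i$ negates $V_i$ and fixes the other summands. A permutation representation is admissible if each index is moved by at most one $R_i$.

For the rest of this subsection, let $W$ be admissible, with unit ball $\mathcal B$. Let $\Phi$ be an equivariant map on $\mathcal D_\eta\times\mathcal B$ whose $C^2$ distance from $(z,u,w)\mapsto(f(z),0)$ is less than $\eta$. Constants in $O(\cdot)$ depend only on $\mathcal M$.

An orbit *arrives* at a node $o$ when it is within distance $\delta$ of $(o,0,0)$ and satisfies

$$z_i>0,\qquad \|w_i\|\le z_i\qquad\text{for all }i. \tag{4.1}$$

The *transitions* go from $q$ to $\hat q$, from $\hat q$ to its cell $(j,p,+)$, from that cell to its mixed node, and from a mixed node to a state.

**Lemma 4.1.** *For a suitable $\delta>0$ and all small $\eta$, there are $\mathcal H$-invariant numbers $\tilde c(o,i)=c(o,i)+O(\eta)$ with the following property.*

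*Let an orbit of $\Phi$ arrive at $o$ with depths $\ell_i$. Let $o\to o'$ be a transition, let $i^*$ be the new register in $o'$, and put $t=\ell_{i^*}/|\tilde c(o,i^*)|$. Suppose that $\ell_i+\tilde c(o,i)t$ exceeds a suitable constant for every other $i\notin\operatorname{supp}o$.*

*Then the orbit arrives at $o'$ after $t+O(1)$ steps. After $l$ of these steps, each $i\notin\operatorname{supp}o$ has depth*

$$\ell_i+\tilde c(o,i)\,l+O(1). \tag{4.2}$$

*If $Y$ exceeds $Y_0$ on the way, these assertions hold up to the first such time.*

*Proof.* On the convex set $Y\le Y_0$ the $u$-components of $f$ vanish, so they do not affect the choice of $\delta$.

Write $X$ for a point and $X_i=(z_i,w_i)$ for its component in $V_i$. By equivariance, $\Phi_i$ and $f_i$ vanish when $X_i=0$. Hence

$$\|\Phi_i(X)-(f_i,0)\|\le\eta\|X_i\|. \tag{4.3}$$

The ratio $f_i/z_i$ lies between positive constants. So (4.1) is preserved, $\|z\|=1+O(\eta)$, and one step changes each depth by $O(1)$.

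Let $V^o$ be the sum of $V_0$ and the $V_i$ with $i\in\operatorname{supp}o$. On $V^o$, the derivative of $(f,0)$ at $o$ has norm $1-1/(2\alpha)$ if $o$ is mixed, and $0$ otherwise. Therefore $\Phi$ has a unique fixed point $\tilde o\in V^o$ near $o$, at distance $O(\eta)$.

For $i\notin\operatorname{supp}o$, the derivative $D\Phi(\tilde o)$ preserves $V_i$. There it is within $O(\eta)$ of $\operatorname{diag}(\exp(-c(o,i)/2),0)$. It thus has a simple leading eigenvalue, which we write as $\exp(-\tilde c(o,i)/2)$, with a left eigenvector within $O(\eta)$ of the functional $z_i$. Uniqueness makes $\tilde c$ invariant under $\mathcal H$.

*Local phase.* Consider the steps during which $z_i\le2\delta$ for all $i\notin\operatorname{supp}o$. The distance $d$ from the $V^o$-component of $X$ to $\tilde o$ obeys

$$d_+\le\Big(1-\frac1{4\alpha}\Big)d+O\Big(\sum_{i\notin\operatorname{supp}o}z_i\Big).$$

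So the orbit stays within $O(\delta)$ of $o$. For small $\delta$, each of these $z_i$ is monotone, with successive ratios bounded away from $1$. Consequently the sum of $\|X-\tilde o\|$ over the whole phase is $O(1)$. Moreover,

$$\Phi_i(X)=D\Phi(\tilde o)X_i+O(\|X-\tilde o\|\,\|X_i\|).$$

Apply the left eigenvector, use (4.1), and multiply over the steps. This gives (4.2). The phase ends after $t+O(1)$ steps, with $z_{i^*}>2\delta$. By the hypothesis, the other registers outside $\operatorname{supp}o$ are then as small as we wish.

*Global phase.* Set those registers to zero and iterate $f$. There are three cases.

- From $e_i$ to $e_{i^*}$, the number $\log(z_{i^*}^2/z_i^2)$ grows in each step by $|c(i,i^*)|z_i^2+c(i^*,i)z_{i^*}^2$. This is bounded below by a positive constant.
- From a cell to its mixed node, $\zeta=\log(z_+^2/z_-^2)$ obeys $\zeta_+=\zeta-\|z\|^2\tanh(\zeta/2)/\alpha$. Hence $\zeta\to0$.
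- From a mixed node to a state $q$, the number $|\zeta|$ is small and does not increase. If $\zeta=0$, $\|z\|=1$ and $a=z_q^2$, then $G_q-G_\pm+(1-a)/(2\alpha)$ equals $1-2a+4a^2$ or $1-a+3a^2$, according to the type of $q$. Both are at least $3/4$, so $G_q-G_\pm\ge1/2$ for small $\delta$.

In each case a bounded number of steps brings the point within $\delta/2$ of $o'$. By continuity, the orbit of $\Phi$ arrives at $o'$. These steps change the depths by $O(1)$. □

For $o=e_{j,p,+}$ define

$$\alpha_p=\frac{\tilde c(o,(j,1-p,-))-\tilde c(o,(j,1-p,+))}{|\tilde c(o,(j,p,-))|}=\alpha+O(\eta).$$

By symmetry, $\alpha_p$ does not depend on $j$. This exact equality is what keeps the counters synchronized. Let $\alpha^{[n]}=\alpha_0\alpha_1\alpha_0\cdots$, with $n$ factors.

Fix a large constant $\Delta$. For the input $k$, put $n_1=0$, $n_j=k$ for $j\ne1$, and $T_0=2\Delta\alpha^{[k]}$. A point *encodes* $k$ if the following hold:

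- it has arrived at the initial state;
- each cell $(j,n_j\bmod2,+)$ has depth $T_0-\Delta\alpha^{[n_j]}+O(1)$;
- all remaining registers have depth $T_0+O(1)$.

**Lemma 4.2.** *Let $\eta$ be small and $\Delta$ large, and let an orbit of $\Phi$ start at a point encoding $k$. If $\mathcal M$ does not halt on $k$, the orbit stays in $\mathcal D_\eta\times\mathcal B$ forever. If $\mathcal M$ halts, there is a first point with $Y>Y_0$. This point lies in $\mathcal D_\eta\times\mathcal B$, and its image has $Y>2Y_0$.*

*Proof.* At an arrival at a state $q$, let $T$ be the largest depth and let $\bar n=\max_jn_j$. Put $D_j=\ell_{j,p,-}-\ell_{j,p,+}$, where $p$ is the parity of $n_j$. We show by induction that the orbit follows the program, and that:

(a) $\ell_{\hat q}\ge T/2$;

(b) $D_j=(\Delta+O(1))\alpha^{[n_j]}$, and the other two cells of $j$ differ in depth by $O(1)$;

(c) $T\le1000^{L+1}\Delta\alpha^{[\bar n]}$.

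These properties hold initially. Let $q$ bump $j$. Denote by $t_0,t_1,t_2,t_3$ the times spent at $q$, at $\hat q$, at the cell and at the mixed node. In estimating them we use $c$ in place of $\tilde c$. The resulting errors are $O(\eta T+1)$, which is less than $T/100$ for small $\eta$ and large $\Delta$.

By (a), $T/2\le t_0\le T$. On arrival at $\hat q$, all depths are at most $4T$, and the cell $(j,p,+)$ has depth at least $1.5T$. Hence $15T\le t_1\le40T$. On arrival at that cell, its partner has depth $D_j+O(1)$, so $t_2=\alpha D_j$ up to the stated error.

If $n_j<\bar n$, then (b) gives $t_2\le2T$, because the largest $D_{j'}$ is at most $T+O(1)$. If $n_j=\bar n$, then (c) gives $t_2\ge50T$.

On arrival at the mixed node, the depth of a state is a number in $[0,4T]$ plus

$$t_1+3t_2\ \text{ for }q^0,\qquad 2t_1+2t_2\ \text{ for }q^1,\qquad \text{at least }3t_1+2t_2\ \text{ otherwise}.$$

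Thus the correct successor has the smallest depth, by a margin of at least $5T$. All states have the same speed at the mixed node, so this successor is visited next. At each of the four nodes, the margins required in Lemma 4.1 are at least $\Delta/2$.

We have $t_3\le168T+4t_2$. Put $t=t_0+t_1+t_2+t_3$. The new largest depth satisfies

$$T_+\le T+4t\le900T+30\Delta\alpha^{[n_j+1]}.$$

The call of the successor has had speed at least $3$ throughout. Its depth is therefore at least $3t>T_+/2$, which gives (a).

Next let $\varrho=T/(\Delta\alpha^{[\bar n]})$. Then $\varrho_+\le900\varrho+30$. When the maximum rises, $\varrho_+\le1800\varrho/\alpha+30\le31$. The maximum rises at least once in every $L$ bumps, so (c) follows.

For (b), note that the swap belonging to $j$ fixes every node except the unmixed cells of $j$. By (4.2) and the invariance of $\tilde c$, a visit to such a fixed node changes the two depth differences of $j$ by $O(1)$, however long it lasts. A bump of $j$ resets the pair just read to a difference $O(1)$, and gives the other pair the difference $\alpha_pD_j+O(1)$. So every bump changes $D_j/\alpha^{[n_j]}$ by $O(1/\alpha^{[n_j]})$. Each value of $n_j$ lasts at most $L$ bumps, so these changes sum to $O(1)$. This proves (b).

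A halting register keeps depth at least $\Delta$ until it is the correct successor. In that event, $Y$ passes $Y_0$ during the local phase at a mixed node. There, by (4.3), each step multiplies $Y$ by a factor between $2$ and $3$. □

### 4.2 Quadratic networks

An equivariant map $Q$ *$\eta$-imitates* $f$ on $\mathcal D_a$ if some iterate of $Q$, in equivariant affine coordinates $(z,u,w)$ with $W$ admissible, has $C^2$ distance less than $\eta$ from $(f,0)$ on $\mathcal D_a\times\mathcal B$.

This is a strict inequality on a compact set. It therefore passes from $Q$ to any equivariant map that has an iterate sufficiently $C^2$-close, in suitable coordinates, to $(Z,w')\mapsto(Q(Z),0)$. Closeness is needed only for $Z$ near the orbit segments involved and for $\|w'\|\le1$. We use this observation repeatedly, always fixing the earlier parameters first.

**Lemma 4.3.** *For every $\eta>0$, there is an equivariant map*

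$$Q(Z)=Z^2+SZ+\hat c$$

*on an admissible permutation representation that $\eta$-imitates $f$ on $\mathcal D_2$. Here $MS$ is symmetric positive definite for some invariant positive integer diagonal matrix $M$.*

*Moreover, there are invariant vectors $a^{(1)},a^{(2)}\perp e$ with the following property. At the start of an imitating orbit segment, $a^{(j)T}Z=u_j$. At all its intermediate points, $|a^{(j)T}Z|<\eta$.*

*Proof.* *A circuit.* By polynomial approximation in $C^2$ and averaging over $\mathcal G$, we may assume that $f$ is a polynomial. Each component is then a polynomial in $(z^2,u)$, multiplied by $z_i$ in the case of $f_i$.

Compute $f$ by layers that alternate affine maps with componentwise squaring. A product $ab$ is obtained from the squares of two units holding $a+b$ and $a-b$. Here one factor can always be taken to be fixed by all reflections, and the other to be odd under at most one. Values are carried forward by multiplying by $1$, and $z_i^2$ is obtained from two units holding $\pm z_i$. Thus the reflections act by admissible permutations.

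Layer 0 consists of the units $1\pm X_a$, where $X_a$ runs over the coordinates of $X=(z,u)$. For each $\pi\in\mathcal H$, take a copy of the later layers that computes $\pi f(\pi^{-1}X)$, and average the outputs. This makes the circuit equivariant. Write the output back into layer 0 in the form $1\pm f_a$.

We obtain $d\ge3$ cyclically ordered layers, with maps $U\mapsto W_{j+1}U^2+b_{j+1}$ from layer $j$ to layer $j+1$. In the coordinates $1\pm X_a+h_0w_a$, their composition tends to $(f,0)$ as $h_0\to0$.

*Symmetric couplings.* Let $S_0$ be the symmetric matrix formed by the blocks $W_j$ and their transposes. Let $\bar b$ collect the $b_j$. Consider

$$y(l+1)=y(l)^2+g(l)y(l)+h^3S_0y(l)+h^5\bar b. \tag{4.4}$$

The vector $g(l)$ has period $3d$. It equals $h^{-4}$ on layer $j+1$ when $l=3j+2$, and is zero otherwise.

Suppose that at time $3j$, layer $j$ holds $hU$ and the other layers hold $O(h^3)$. Direct substitution gives the following values.

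| Time | Layer $j$ | Layer $j+1$ | Other layers |
|---|---|---|---|
| $3j+1$ | $h^2U^2+O(h^5)$ | $O(h^4)$ | $O(h^4)$ |
| $3j+2$ | $O(h^4)$ | $h^5(W_{j+1}U^2+b_{j+1})+O(h^7)$ | $O(h^5)$ |
| $3j+3$ | $O(h^5)$ | $h(W_{j+1}U^2+b_{j+1})+O(h^3)$ | $O(h^5)$ |

These estimates are uniform on bounded complex sets, so they also hold for derivatives. Scale layer 0 by $h$ and the other layers by $h^3$. Then $3d$ steps of (4.4) imitate $f$ for small $h$.

Let $a^{(j)T}y$ be $1/(2h)$ times the difference of the two layer-0 units belonging to $u_j$. It equals $u_j$ at time $0$, and it is $O(h)$ at the times $1,\dots,3d-1$.

With $Z=y+g(l)/2$, equation (4.4) takes the form

$$Z_+=Z^2+h^3S_0Z+\bar c(l),$$

where $\bar c(l)$ is invariant and has period $3d$.

*A clock.* For $c_0\in[-2,-1]$, put $\zeta_{3d}=0$ and $\zeta_l=\sqrt{\zeta_{l+1}-c_0}$ for $2\le l<3d$. The difference $\zeta_2-c_0^2-c_0$ changes sign on this interval. Choose a root $c_0$ and put $\zeta_1=c_0$. Then $(\zeta_l)$ is a cycle of $\zeta\mapsto\zeta^2+c_0$ with multiplier zero.

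Let $\bar\zeta$ be the positive fixed point, and put $b'_l=\bar\zeta-\zeta_l>0$. For $2\le l<3d$ we have $b'_l=b'_{l+1}/(\bar\zeta+\zeta_l)$ and $\zeta_l>1$. Hence

$$\sum_{l=2}^{3d}b'_l<\bar\zeta+1<b'_1.$$

So the circulant matrix of $(b'_l)$ is invertible, and $\bar c(l)=\sum_ik_i(\bar\zeta-\zeta_{l+i})$ for some invariant vectors $k_i$. Add $3d$ invariant units $Z'_i$ and define

$$Z_+=Z^2+h^3S_0Z+\sum_ik_i(\bar\zeta-Z'_i),\qquad (Z'_i)_+=(Z'_i)^2+c_0-k_i^TZ/M'.$$

Use the coordinates $Z'_i=\zeta_i+h_1w_i$. Since the multiplier of the cycle is zero, this map imitates $f$ if $h_1$ is small and then $M'$ is large.

Its linear part $S$ makes $MS$ symmetric, where $M$ equals $M'$ on the clock units and $1$ elsewhere. Finally, translate all units by a large common constant. This adds a large multiple of the identity to $S$ and makes $MS$ positive definite. None of these changes affects $a^{(j)T}Z$. □

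### 4.3 The rescaling limit of the algorithm

Let $F=N/\beta$, with $\beta\le0.4$ close to $\beta^*$. On $(0,1]$ the function $N$ is increasing, and $\sqrt t\le N(t)\le2\sqrt t$. Put $\tau_0=\phi_0=1$. For $l<0$, define $\tau_l\in(0,1)$ and $\phi_l$ by

$$F(\tau_l)=\tau_{l+1},\qquad \phi_l=\phi_{l+1}/F'(\tau_l).$$

Then $\tau_l\le\beta^2\tau_{l+1}^2$. The function $E(t)=tN'(t)/N(t)$ equals $(1+2v-3v^2)/(2+2v-2v^2)$ for (K) and $(1-v)/(2-v)$ for (D). It lies in $[1/3,1]$ when $v\le0.4$. Hence, for $l<0$,

$$\tau_l\le2^{-2^{|l|}},\qquad \tau_l\le\phi_l\le3^{|l|}\tau_l,\qquad \phi_{l+1}/\phi_l\ge2/\tau_{l+1}. \tag{4.5}$$

Write $\tau_l^*$ and $\phi_l^*$ for these numbers at $\beta=\beta^*$. Extend them by $\tau_1^*=1/\beta^*$, by $\tau_l^*=0$ for $l\ge2$, and by $\phi_l^*=0$ for $l\ge1$.

A variable whose values $\sigma_l$ are prescribed obeys, by (3.2),

$$x_{l+1}=x_l+\big(N(x_l\sigma_l)-\beta x_l\sigma_{l+1}\big)/\sigma_l. \tag{4.6}$$

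**Lemma 4.4.** *Let $\beta=\beta^*$. For $\sigma_l\equiv1$, the orbit of $1$ under (4.6) converges to an attracting fixed point $\bar t\in(1,3)$.*

*There are $\delta_0\in(0,1/20)$ and a small disc about $\bar t$ with the following property. For complex $|s|,|\gamma|<\delta_0$ and $\sigma_l=1+s\phi_l^*+\gamma\tau_l^*$, the recursion has a unique solution $(x_l)_{l\in\mathbb Z}$ in the disc. The function $\chi(s,\gamma)=x_2-x_1$ is holomorphic and vanishes at the origin. Its partial derivatives there satisfy $\chi_s>0>\chi_\gamma$.*

*Proof.* For $\sigma\equiv1$ the map is $x\mapsto\theta x+N(x)$. Let $\kappa$ be its derivative at $\bar t$.

For (D), the map is $2\sqrt x-x/4$. The orbit of $1$ increases to $\bar t=64/25$, and $\kappa=3/8$.

For (K), we have $\sqrt{\bar t}=(\theta+\sqrt{\theta^2+4})/2$. So $1.83<\bar t<1.84$ and $\kappa=1-\sqrt{1+\theta^2/4}\in(-0.05,0)$. The image of $1$ is within $0.23$ of $\bar t$, and on $[1.6,2.1]$ the derivative has modulus less than $1/4$. This proves convergence.

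Consequently, (4.6) is a $1/2$-contraction of a small disc about $\bar t$ whenever $|\sigma_l-1|,|\sigma_{l+1}-1|\le6\delta_0$, with $\delta_0$ small. The same is true for nearby $\beta$. Existence, uniqueness and holomorphy follow.

Now linearize, writing $\sigma_l=1+g_l$ and $x_l=\bar t(1+d_l-g_l)$. We get $d_{l+1}=\kappa d_l+\theta(g_{l+1}-g_l)$, and so

$$\frac{x_2-x_1}{\bar t}=-\beta(g_2-g_1)-(1-\kappa)\theta\,(g_1-g_0+\Sigma),\qquad \Sigma=\sum_{j\ge1}\kappa^j(g_{1-j}-g_{-j}).$$

For both $g=\phi^*$ and $g=\tau^*$, the differences in $\Sigma$ are nonnegative and sum to $1$. Hence $\min\{\kappa,0\}\le\Sigma\le|\kappa|$. It follows that

$$\chi_s/\bar t=(1-\kappa)\theta(1-\Sigma)>0,\qquad \chi_\gamma/\bar t=1-(1-\kappa)(\theta^2/\beta+\theta\Sigma).$$

For (D), the subtracted term is at least $45/32$. For (K) we have $\theta^2=\beta$, and it is at least $(1-\kappa)(1+\theta\kappa)=1-\kappa(\beta+\theta\kappa)>1$. □

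For large $P$, choose $\beta=\beta_P>\beta^*$ such that $F(1/\beta)=\tau_{-2P}$. The left side vanishes at $\beta^*$ and is positive just above $\beta^*$. The right side is positive and tends uniformly to zero. So such roots exist, with $\beta_P\to\beta^*$.

For this $\beta$, the point $1$ has period $2P+2$ under $F$. Along its orbit we write $\tau_1=1/\beta$ and $\tau_l=\tau_{l-2P-2}$ for $2\le l\le P+2$. Define

$$\Gamma=\tfrac12N'(\tau_1)N''(1),\qquad \lambda=\beta^2\phi_{-2P}/\Gamma.$$

The number $\Gamma$ has a positive limit. By (4.5), $a^P\lambda\to0$ for every constant $a$.

Fix sets $I\ni0$ and $K$, a positive diagonal matrix $M$, and weights $\omega_k\ge0$. Fix also vectors $a_k\in R^I$ with $e^Ta_k=0$, and real numbers $|\gamma_k|<\delta_0$. In (3.3), let the rows of $B$ and the matrix $C$ be

$$B_k=(a_k/\lambda+\gamma_ke_0)^T,\qquad C=\Gamma\lambda^3M^{-1}B^T\Omega. \tag{4.7}$$

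The recursion acts on $(\sigma_I,x_K,r)$. Let $\delta_1$ be half the radius of the disc in Lemma 4.4, and use the coordinates

$$\sigma_I=\tau_{-P}e+\lambda\phi_{-P}Z,\qquad x_K=\bar te+\delta_1w',\qquad r=\lambda^2w''.$$

**Lemma 4.5.** *The following statements hold as $P\to\infty$.*

(i) *Consider a compact set on which all $|a_k^TZ|<\delta_0$ and $\|(w',w'')\|\le1$. There the iterates stay positive for $2P+2$ steps, and the resulting map converges in $C^2$ to $(\Psi(Z),0,0)$, where*

$$\Psi(Z)=Z^2+\sum_k\omega_k\,\chi(a_k^TZ,\gamma_k)\,M^{-1}a_k.$$

(ii) *Start as in Lemma 3.2, with $\sigma_I^0=e-\Gamma\lambda^2\rho$ and $\rho$ in a compact set. The iterates stay positive for $P+2$ steps. The state reached converges in $C^2$, as a function of $\rho$, to $(\theta^*\beta^*\rho+Z^0,0,0)$. Here $Z^0=\sum_k\omega_k\chi^0(\gamma_k)M^{-1}a_k$, and $\chi^0$ is a fixed holomorphic function.*

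(iii) *There is a constant $\Lambda>0$, depending only on the direction, with the following property. Suppose that $\omega_k=\gamma_k=0$, so that $x_k$ does not influence the other variables. If the condition on this $k$ in (i) is relaxed to $-\delta_0<a_k^TZ\le2\Lambda$, then $\sigma_k>2/3$ throughout. If $\Lambda\le a_k^TZ\le2\Lambda$, then $x_k$ becomes negative.*

*Proof.* We prove uniform convergence on complex neighborhoods, which implies $C^2$ convergence. Constants may now depend on the fixed data. Number the times in (i) from $-P$ to $P+2$.

Assume for the moment that $x_K$ stays bounded. Then $x_I=e+O(\lambda^2)$. For $i\in I$, put $\varrho=(x_i)_+/x_i=1+O(\lambda^2)$. Equation (3.2) gives

$$\beta t_+=N(t)+(\varrho-1)(N(t)-\varrho t). \tag{4.8}$$

Consider the times $-P\le l<0$. The relative error $d_l=t_i(l)/\tau_l-1$ satisfies

$$d_{l+1}=E(\tau_l)d_l+O(|d_l|^2+\lambda^2).$$

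We have $0<E\le1$ and $d_l=O(9^P\lambda)$. So the accumulated remainder is $O(81^PP\lambda^2)=o(\lambda)$. Using $\phi_l\ge\tau_l$, we obtain for $-P\le l\le0$

$$t_i(l),\ \sigma_i(l)=\tau_l+\lambda\phi_l(Z_i+o(1)). \tag{4.9}$$

At the next step, $N(1)=1$ and $N'(1)=0$ give

$$t_i(1)=\tau_1+\frac{N''(1)}{2\beta}\lambda^2(Z_i^2+o(1)).$$

Now use $N(\tau_1)=\beta\tau_2$ and $\tau_1=1/\beta$ in (4.8). This yields

$$t_i(2)=\tau_2+\lambda\phi_{-2P}\Big(Z_i^2-\frac{x_i(2)-x_i(1)}{\Gamma\lambda^2}+o(1)\Big). \tag{4.10}$$

The argument for (4.9) carries the bracket in (4.10) to time $P+2$, with error $o(1)$.

Since $e^Ta_k=0$, these formulas show that, uniformly in $l$,

$$\sigma_k(l)=1+\phi_l^*a_k^TZ+\gamma_k\tau_l^*+o(1). \tag{4.11}$$

We now justify the boundedness assumption, one step at a time. A bounded trial value of $(x_K)_+$ determines in turn $(x_I)_+$, $(\sigma_I)_+$, $(\sigma_K)_+$ and, through (4.6), a new value of $(x_K)_+$. By the estimates above, the new value is bounded. This affine map has linear part $O(\|B\|\|C\|)=O(\lambda)$. So it has a unique fixed point, which is bounded, and this is the Newton iterate.

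By (4.11) and contraction, $x_k$ stays in the disc and tends to $\bar t$ at time $P+2$. Also $x_k(2)-x_k(1)\to\chi(a_k^TZ,\gamma_k)$. Insert

$$x_I(2)-x_I(1)=-C(x_K(2)-x_K(1))-\theta r(1) \tag{4.12}$$

into (4.10), and note that $r(1)=o(\lambda^2)$. This proves the convergence in (i). Positivity holds because $\sigma_i(l)=\tau_l(1+o(1))$, while all other variables are bounded away from zero.

For (ii), start at time $0$. Then $t_I=e$ and $x_k=1/(1+\gamma_k)+o(1)$, and

$$r(0)=\Gamma\lambda^2\Big(\rho+\sum_k\frac{\omega_kM^{-1}a_k}{1+\gamma_k}+o(1)\Big).$$

The same estimates apply, with $Z=0$. After decreasing $\delta_0$ once and for all, $x_k$ stays near the orbit of $1$ from Lemma 4.4 until it enters the disc. Now (4.10) and (4.12) give (ii). The function $\chi^0(\gamma)$ is the limit of $x_k(2)-x_k(1)$, plus $\theta^*\beta^*/(1+\gamma)$.

For (iii), use (4.5) to choose $l<0$ and $\Lambda$ with $2\Lambda\phi_l^*<\delta_0$ and $\Lambda\phi_{l+1}^*>100$. Formula (4.11) remains valid and gives $\sigma_k>2/3$. Up to time $l$, the variable $x_k$ stays in the disc, and $t_k<4$. If $a_k^TZ\ge\Lambda$, then at the next step

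$$\beta x_k(\sigma_k)_+>25>t_k+N(t_k).$$

By (3.2), $(x_k)_+<0$. □

### 4.4 Fixing the parameters

Fix $\Delta$ and a small $\eta$ as in Lemma 4.2, with $\eta<\min\{1/3,\ \delta_0/(3\Lambda)\}$. Take $Q$ from Lemma 4.3.

**Realizing the network.** The matrix $MS$ is positive definite and commutes with all $R_i$, and $\chi_s>0$. So there is a basis $(\hat a_k)$, each vector lying in one summand of the admissible decomposition, such that

$$MS=\chi_s\sum_k\hat a_k\hat a_k^T.$$

Since $\chi_\gamma\ne0$, we can write $M\hat c=\chi_\gamma\sum_k\hat\gamma_k\hat a_k$. Here $\hat\gamma_k=0$ unless $\hat a_k\in V_0$.

Add an invariant unit $0$ with weight $M_0$. Give $\hat a_k$ the new coordinate $-e^T\hat a_k$, so that the extended vectors span $e^\perp$. For each $k$, each $\pi\in\mathcal H$ and each sign, put an index into $K$ with data

$$(a,\gamma)=\pm h_3(\pi\hat a_k,\hat\gamma_k),\qquad \omega=\frac1{2|\mathcal H|h_3^2}.$$

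The group $\mathcal G$ permutes these indices admissibly, and the recursion is equivariant. As $h_3\to0$, the map $\Psi$ converges in $C^2$ on compact sets to

$$(Z,Z_0)\mapsto\big(Q(Z)-Z_0Se,\ Z_0^2+O(1/M_0)\big).$$

Put $Z_0=h_2w_0$. Choose $h_2$ small, then $M_0$ large, then $h_3$ small, and then $P$ large. By Lemma 4.5(i), the recursion $\eta$-imitates $f$ on $\mathcal D_2$, with positive iterates.

**Two sensors.** Add two invariant indices to $K$, with $a=\frac32\Lambda a^{(j)}$ for $j=1,2$, with $\gamma=0$, and for now with weight zero. On orbit segments starting in $\mathcal D_\eta\times\mathcal B$ they satisfy $|a^TZ|<\delta_0$. So the enlarged recursion $\eta$-imitates $f$ on $\mathcal D_\eta$, again with positive iterates. Let $\Phi$ denote the imitating iterate.

**The starting point.** For $X\in\mathcal D_\eta$, let $Z(X)$ be the network state with coordinates $X$, with $w_0=\eta/2$, and with all other $w$-coordinates zero. Put

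$$\rho(X)=(Z(X)-Z^0)/(\theta^*\beta^*).$$

By Lemma 4.5(ii), the state after $P+2$ steps is an equivariant function of $X$, within $\eta$ of $(X,0)$ in $C^1$.

We check the condition that yields (2.1). Since $e^TMZ^0=0$, the weighted mean $\bar\rho=e^TM\rho/e^TMe$ is positive on $\mathcal D_\eta$ when $M_0$ is large. Because the indices come in opposite pairs, $Z^0$ stays bounded as $h_3\to0$. Meanwhile, the vectors $\omega_kM^{-1}a_k$ of these indices grow like $1/h_3$, and they positively span $M^{-1}e^\perp$. For small $h_3$ we can therefore choose $x_k^*\in[0,1/2]$ with

$$\rho+\sum_k\omega_kx_k^*M^{-1}a_k=\bar\rho e.$$

Put $x_I^*=e-Cx_K^*$. For large $P$ we then have $x_I^*>0$, $x_K^*<x_K^0$, and

$$x_I^0-x_I^*=\Gamma\lambda^2(\bar\rho e+o(1))>0.$$

**Halting forces a breakdown.** Consider the first point with $Y>Y_0$ given by Lemma 4.2.

If $Y\ge1.5Y_0$ there, its image under $\Phi$ has $|u_1-1|<\eta$. By Lemma 4.5(iii), the variable $x_k$ of the first sensor then becomes negative.

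Otherwise the image has $-\eta<u_1<1+\eta$, $|u_2|<\eta$ and $Y>2Y_0$. During the next imitating segment, the first sensor has $\sigma>2/3$ and influences nothing. The second sensor satisfies Lemma 4.5(i), and the remaining variables imitate $f$ on $\mathcal D_2$. At the end of this segment $|u_2-1|<\eta$. So the variable of the second sensor becomes negative next.

**Positive weights and rational data.** Keep $P$ fixed, and give both sensors a small weight $\omega>0$. The imitation on $\mathcal D_\eta$ and the properties of the starting point are strict conditions on compact sets, so they persist.

The breakdown persists as well. Suppose that the iterates stay positive. By Lemma 3.1, a sensor with $\sigma\ge1/2$ has $x_+\le8$. The sensors enter the equations of the other variables only through the term $Cx_K$, to which they then contribute $O(\omega)$. Argue by induction over the bounded number of steps just described. The non-sensor variables, the values $\sigma$ of both sensors, and the sensor variable that is due to become negative all converge uniformly, as $\omega\to0$, to their values for $\omega=0$. In particular $\sigma\ge1/2$ is maintained, and that variable does become negative. This is a contradiction.

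The same arguments allow small equivariant changes of all the data. We may thus take $B$, $\Omega$, the factor $\Gamma\lambda^3$ in (4.7), and the affine map $X\mapsto\sigma_I^0$ to be rational. With these data fixed, all conclusions hold for $\theta$ in an open interval about $1-\beta_P$.

### 4.5 Undecidability

**Theorem 4.6.** *Consider the algorithm of Figure 1 in exact arithmetic, with $\xi=1$ and with direction (K) or (D). There is a sequence of nonempty open intervals in $(0,\theta^*)$, accumulating at $\theta^*$, with the following property. For each interval there are integers $m$ and $n$ such that, for every fixed rational $\theta$ in the interval, the following question is undecidable.*

*Given an integer $m\times n$ matrix $A$ of rank $m$ and an integer vector $b$, such that (2.1) holds with $c=0$, is the algorithm well defined on $(A,b,0)$?*

*Proof.* Take the intervals of Subsection 4.4 for all large $P$, and fix a rational $\theta$ in one of them. The recursion is then semialgebraic over the rationals. Each point $\tilde o$ in the proof of Lemma 4.1 corresponds to an isolated fixed point of an iterate of the recursion on a rational subspace. So the eigenvalues there are algebraic, and $\alpha_0,\alpha_1$ are fixed computable real numbers.

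Given $k$, compute a rational point $X$ as follows. Put $u=0$, and put $z_q=1$ for the initial state $q$. For every other register, take a power of $2$ whose depth is within $O(1)$ of the value prescribed for encoding $k$. Apply Lemma 3.2 to the corresponding starting point. This gives an integer problem that satisfies (2.1), with dimensions independent of $k$.

As in (4.3), the state after $P+2$ steps has $V_i$-component $(z_i,0)+O(\eta z_i)$ for every $i$. It therefore encodes $k$.

If $\mathcal M$ does not halt on $k$, Lemma 4.2 keeps the orbit of $\Phi$ in $\mathcal D_\eta\times\mathcal B$, so all iterates are positive. If $\mathcal M$ halts, the algorithm breaks down, by Lemma 4.2 and Subsection 4.4. The theorem now follows from Lemma 2.1. □

**Corollary 4.7.** *For $\theta$, $m$ and $n$ as in Theorem 4.6, the problems on which the algorithm is well defined do not form a recursively enumerable set. Moreover, on the problems where it breaks down, no computable function of the data bounds the first iteration at which this happens.*

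*Proof.* The iterates are algebraic numbers that can be computed exactly, so every breakdown is eventually detected. An enumeration or a computable bound would therefore decide the question in Theorem 4.6. □

## 5 Conclusions

With Kheirfam's or Darvay's transformation and a suitable constant barrier update, the one-step full-Newton IIPM simulates a counter machine on integer LO problems of fixed dimension. For these updates, every sound and mechanically checkable system of certificates for well-definedness misses some problem on which the method works, whatever proximity measure it uses.

The theorem does not cover every constant $\theta$. It also says nothing about a single prescribed accuracy, for which the finite run can simply be carried out. The proof uses $N''(1)\ne0$, so it does not apply to the classical choice $\psi(t)=t$, where $N\equiv1$. We leave open whether well-definedness is decidable for the classical direction, for small constant $\theta$, or for nondegenerate problems.

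## References

[1] K. Ahmadi, F. Hasani and B. Kheirfam, A full-Newton step infeasible interior-point algorithm based on Darvay directions for linear optimization, *J. Math. Model. Algor. Oper. Res.* 13 (2014) 191–208.

[2] G.P. Andrade, R. Frongillo and G. Piliouras, No-regret learning in games is Turing complete, in *Proc. 24th ACM Conference on Economics and Computation*, 2023.

[3] P. Ashwin and C. Postlethwaite, On designing heteroclinic networks from graphs, *Physica D* 265 (2013) 26–39.

[4] H. Bruin, R. Fokkink, G. Gu and C. Roos, On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization, arXiv:1409.6108.

[5] I. Castillo and E.R. Barnes, Chaotic behavior of the affine scaling algorithm for linear programming, *SIAM J. Optim.* 11 (2000) 781–795.

[6] Z. Darvay, New interior-point algorithms in linear programming, *Adv. Model. Optim.* 5 (2003) 51–92.

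[7] J. Fearnley and R. Savani, The complexity of the simplex method, in *Proc. 47th ACM Symposium on Theory of Computing*, 2015, pp. 201–208.

[8] E. Goto, The parametron, a digital computing element which utilizes parametric oscillation, *Proc. IRE* 47 (1959) 1304–1316.

[9] B. Kheirfam, A full-Newton step infeasible interior-point method based on a new search direction, *Pac. J. Optim.* 13 (2017) 463–473.

[10] P. Koiran and C. Moore, Closed-form analytic maps in one and two dimensions can simulate universal Turing machines, *Theoret. Comput. Sci.* 210 (1999) 217–223.

[11] M. Krupa and I. Melbourne, Asymptotic stability of heteroclinic cycles in systems with symmetry, *Ergodic Theory Dynam. Systems* 15 (1995) 121–147.

[12] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[13] J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*, Cambridge University Press, Cambridge, 1993.

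[14] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM J. Optim.* 16 (2006) 1110–1136.

[15] C. Roos, An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM J. Optim.* 25 (2015) 102–114.

[16] Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations, preprint, arXiv:2612.43763.
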